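# On the Optimal Number of Convex Subproblems for Reaching D-stationary Points in Nonsmooth DC Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many convex subproblems are needed to approach a d(irectional)-stationary point of a difference-of-convex program. Suppose that the subtracted function is a maximum of $m$ smooth pieces and the initial gap is $\Delta$. The worst-case answer at accuracy $r$ is $\Theta(m\Delta/r^2)$. Under a Kurdyka–Łojasiewicz inequality with exponent $1/2$ and constant $\kappa$, it is $\Theta(m\kappa\log(\Delta/\delta))$ for an objective gap $\delta$. The lower bounds hold for all randomized algorithms, so the $\varepsilon$-DCA of Pang, Razaviyayn and Alvarado is optimal. For every convex subtracted function, we characterize the cost of finite-difference stationarity by a piercing number of its approximate subdifferentials. We also show that a uniform linear rate is impossible unless all its subdifferentials are polytopes. The bounds are evaluated for several statistical learning models.

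**Keywords** Difference-of-convex programming · Directional stationarity · Oracle complexity · Linear convergence · Approximate subdifferential

**Mathematics Subject Classification** 90C26 · 90C30 · 90C60

## 1 Introduction

The DC algorithm (DCA) [1] minimizes a difference $H-G$ of convex functions by repeatedly linearizing $G$ and solving a convex subproblem. When $G$ is a maximum of $m$ smooth functions, linearizing one active piece leads to a *weak* d-stationary point, at which some active piece is stationary. At a d-stationary point all active pieces are stationary, so no first-order descent direction remains.

Pang, Razaviyayn and Alvarado [2] reached such points by solving one subproblem for every nearly active piece. Dong and Tao [3] proved that this method, called $\varepsilon$-DCA, converges linearly under an error bound, a separation condition and a regularity condition. Tao and Li [4] removed the last condition.

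These rates count iterations, and one iteration may cost $m$ subproblems. Several methods avoid this per-iteration cost, by sampling indices [2], perturbing the linearization point [6], or updating the active set cyclically or at random [7,8]. Infinite maxima are treated in [5,7]. To our knowledge, it has remained open whether the factor $m$ can be removed from the *total* cost, and whether a uniform linear rate is possible without a finite max structure.

We answer both questions, for algorithms that know $G$ completely and may solve subproblems with arbitrary linear terms.

- **The factor $m$ cannot be removed.** It multiplies the whole iteration count, in both the sublinear and the linear regime. Hence $\varepsilon$-DCA is optimal up to an absolute constant, even among randomized algorithms (Corollary 5.1).
- **For an arbitrary convex $G$, a piercing number replaces $m$.** It measures how hard it is to sample an approximate subgradient at an unknown nearby point. For each $G$ it gives upper and lower bounds that match up to absolute constants, including constants in its arguments (Theorem 4.1).
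- **A uniform linear rate requires polyhedral subdifferentials.** It is already impossible when the Euclidean norm of two variables is subtracted (Corollary 5.2).

The upper bounds are short, and the main work lies in the lower bounds. We construct problems on which the search for a useful linearization must start afresh after every small decrease of the objective.

Section 2 fixes the model and reviews earlier work. Section 3 builds the hard problems. Section 4 treats arbitrary convex $G$, and Section 5 treats linear convergence. Section 6 contains examples and discusses the assumptions. Section 7 concludes.

## 2 Technical Setting and Related Works

We study
$$\min_{z\in X}F(z):=H(z)-G(z),\qquad G(z):=\Gamma(s)+\|z\|^2,\qquad z=(x,s)\in\mathbb R^D\times\mathbb R^d. \tag{1}$$

**Assumption 1**

(a) $\Gamma:\mathbb R^d\to\mathbb R$ is convex.

(b) $X$ is closed and convex, and $H$ is finite and $1$-strongly convex.

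(c) The initial point $z^0\in X$ satisfies $F(z^0)-F^*\le\Delta$, where $F^*:=\inf_XF$.

We fix $\Gamma$ and $\Delta$ and take the worst case over $H$, $X$, $z^0$ and $D\ge0$. We call $\Gamma$ *$m$-structured* if it is a maximum of $m$ convex functions with $2$-Lipschitz gradients. Then $G=\max_ig_i$ with $4$-Lipschitz gradients $\nabla g_i$, and we write $F_i:=H-g_i$. This is the model of [3], after rescaling and adding $\|z\|^2$ to both parts.

The *slope* of $F$ at $z\in X$ is
$$|\nabla F|(z):=\limsup_{X\ni z'\to z}\frac{(F(z)-F(z'))_+}{\|z-z'\|}.$$
It vanishes exactly at the d-stationary points. Let $\mathbf B_r(z)$ denote a closed Euclidean ball.

**Definition 2.1** A point $z\in X$ is *$r$-stationary* if $F\ge F(z)-4r^2$ on $X\cap\mathbf B_r(z)$. It is *nearly $r$-stationary* if $X\cap\mathbf B_r(z)$ contains a point of slope at most $r$.

Neither notion depends on the decomposition. The first replaces directional derivatives by finite differences. For $m$-structured $\Gamma$, a point is d-stationary if and only if it is $r$-stationary for all small $r$, and the $A$-stationary points of [3] are $r$-stationary for every $r$. The second notion is weaker, up to a constant factor in $r$ (Lemma 3.1).

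In the linear regime we add the following hypothesis.

**Assumption 2** For some $\kappa\ge1$, every $z\in X$ with $F(z)\le F(z^0)$ satisfies $F(z)-F^*\le\kappa\,|\nabla F|(z)^2$.

This is a uniform Kurdyka–Łojasiewicz inequality with exponent $1/2$. For one piece, its local form follows from the error bound and the separation condition [14].

An algorithm knows $G$, $X$ and $z^0$, may use randomness, and returns a point of $X$. It learns about $H$ through two kinds of *queries*:

- A value query $z\in X$ returns $H(z)$.
- A subproblem query $(u,\lambda)$, with $\lambda\ge0$, returns $\hat z$ and $H(\hat z)$, where
$$\hat z=\operatorname*{argmin}_{z\in X}\ \Big\{H(z)+\tfrac\lambda2\|z\|^2-\langle u,z\rangle\Big\}. \tag{2}$$

Let $Q(r)$ be the least number of queries with which some algorithm finds an $r$-stationary point, with probability at least $1/2$, on every problem satisfying Assumption 1. Define $Q^\flat(r)$ in the same way for nearly $r$-stationary points. Define $Q_\kappa(\delta)$ for the goal $F-F^*\le\delta$ under Assumptions 1 and 2. The letters $c$ and $C$ denote positive absolute constants that may change between statements.

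Iteration bounds for approximate d-stationarity appear in [5], and for DCA in, for example, [9]. For smooth minimization with a gradient oracle, Carmon, Duchi, Hinder and Sidford [10] proved the lower bound $\Omega(\Delta/r^2)$. Yue, Fang and Lin [11] proved $\Omega(\kappa\log(1/\delta))$. Kornowski and Shamir [12] and Tian and So [13] showed that approaching nearly Clarke stationary points of nonsmooth functions is intractable with local oracles. These results do not give the dependence on $m$, or on $G$, when convex subproblems are solved exactly.

We borrow randomly rotated chains from [10,16], geometrically shrinking links from [11], and the idea of a hidden narrow descent region from [12]. Hitting all caps of a convex body is a familiar formulation of polytope approximation [15]. The new ingredient is (5) below, which places each link of the chain behind a hidden approximate subdifferential while keeping $H$ convex.

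## 3 Preliminaries and Technical Lemmas

Recall that $a\in\partial_\eta\Gamma(s)$ if and only if $\Gamma(s)+\Gamma^*(a)-\langle a,s\rangle\le\eta$.

**Definition 3.1** The *piercing number* $N(r,\eta)\in[1,\infty]$ of $\Gamma$ is the infimum of all $N$ with the following property. For every $s\in\mathbb R^d$ there is a probability measure $\mu_s$ such that
$$\mu_s\big(\partial_\eta\Gamma(s')\big)\ge1/N\qquad\text{for all }s'\in\mathbf B_r(s). \tag{3}$$

If $\Gamma$ is $m$-structured, the uniform measure on the gradients of its pieces at $s$ shows that $N(r,r^2)\le m$.

**Lemma 3.1** *An $r$-stationary point $z$ is nearly $8r$-stationary. If also $F(z)\le F(z^0)$ and Assumption 2 holds, then $F(z)-F^*\le68\kappa r^2$.*

*Proof* Let $\hat z$ minimize $F+8r\|\cdot-z\|$ on $X\cap\mathbf B_r(z)$. Then $F(z)-4r^2\le F(\hat z)\le F(z)$ and $\|\hat z-z\|\le r/2$. Hence $|\nabla F|(\hat z)\le8r$. For the second claim, apply Assumption 2 at $\hat z$. □

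**Lemma 3.2** *Let $N=1$ or $1<N<N(r,\eta)$. There is a random point $s'$, taking finitely many values in some ball of radius $r$, such that $\mathbb P(a\in\partial_\eta\Gamma(s'))\le1/N$ for every $a$.*

*Proof* The case $N=1$ is trivial. Otherwise choose a ball for which no measure satisfies (3). The sets $\partial_\eta\Gamma(s')$, for $s'$ in this ball, are closed and lie in a common compact set. The probability measures on that set form a weakly compact space, in which each inequality in (3) defines a closed subset. Hence finitely many of the inequalities are already inconsistent. A vector $a$ has finitely many possible membership patterns in the corresponding sets, so the minimax theorem for matrix games gives the law of $s'$. □

### 3.1 A Family of Hard Problems

By translating and adding an affine function to both $H$ and $G$, we may move any chosen point of $\mathbb R^d$ to the origin and assume $\Gamma(0)=0$. Fix the following data:

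- a number $\omega\ge0$ and a closed ball $S\subset\mathbb R^d$ centered at $0$;
- scales $\rho_1\ge\dots\ge\rho_T>0$, with $\eta_t:=\rho_t^2/4$;
- points $s_1,\dots,s_T\in S$ and orthonormal vectors $v_1,\dots,v_T\in\mathbb R^D$.

Only the $s_t$ and $v_t$ are hidden from the algorithm. Put
$$R:=40000\rho_1\sqrt T,\quad X:=\mathbf B_R(0)\times S,\quad z^0:=0,\quad y_t:=\langle v_t,x\rangle/\rho_t,\quad \Lambda:=\Gamma+\omega\|\cdot\|.$$
Define
$$\Psi(x):=\sum_{t=1}^T\Big[\eta_t\big(81-(y_t-1)_+^2\big)_++\rho_1\rho_t(-1-y_t)_+\Big], \tag{4}$$
$$b_t(x):=\min\Big\{\tfrac1{50}(y_t+2)_+^2,\ \tfrac1{50}(8-y_t)_+^2,\ (y_1-8)_+^2,\dots,(y_{t-1}-8)_+^2\Big\},$$
$$c_t(a):=\big(\eta_t-\Lambda(s_t)-\Lambda^*(a)+\langle a,s_t\rangle\big)_+\in[0,\eta_t],$$
$$E(x,s):=\sup_{a\in\operatorname{dom}\Lambda^*}\Big\{\langle a,s\rangle-\Lambda^*(a)-\sum_{t=1}^Tb_t(x)c_t(a)\Big\}. \tag{5}$$
Finally let $H:=\Psi+E+\|z\|^2$, so that $F=\Psi+E-\Gamma$.

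The function $\Psi$ does not depend on $y_t$ while $|y_t|\le1$. On this plateau only $b_t$ can reveal $v_t$, and it does so only through vectors $a$ with $c_t(a)>0$.

We have $0\le b_t\le1/2$. If $b_t(x)>0$, then $y_t<8$ and all later $b_j(x)$ vanish. Thus *at most one $b_t$ is positive at any point*. The definitions also give
$$b_t(x)=0\ \Longrightarrow\ b_t(x')\le\|x'-x\|^2/\rho_t^2\quad\text{for all }x', \tag{6}$$
$$\Lambda(s)-\sum_t\eta_tb_t(x)\le E(x,s)\le\Lambda(s). \tag{7}$$

**Lemma 3.3**

*(i) $H$ is $1$-strongly convex.*

*(ii) $F^*=0$, $F(0)\le81\sum_t\eta_t$, and $F(z)\ge80\sum_{t:|y_t|\le1}\eta_t$.*

*(iii) $F$ is $5\rho_1\sqrt T$-Lipschitz in $x$.*

*Proof* (i) The $v_t$ are orthonormal and $\eta_t/\rho_t^2=1/4$, so $\Psi+\frac14\|x\|^2$ is convex. Fix $a$ and let $\phi:=\sum_tc_t(a)b_t=\max_tc_t(a)b_t$. Each term is a minimum of functions with $\frac12$-Lipschitz gradients.

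Near a point where $\phi>0$, the function $\phi$ equals a single term. At a point $x$ where $\phi=0$, (6) gives $\phi(x')\le\frac14\|x'-x\|^2$. Hence the continuous function $\frac14\|\cdot\|^2-\phi$ has a local supporting affine minorant at every point, and is therefore convex. Taking the supremum over $a$ shows that $E+\frac14\|x\|^2$ is convex. This proves (i).

(ii) If $b_t>0$, the $t$-th term of (4) is at least $32\eta_t$. If $|y_t|\le1$, it equals $81\eta_t$. Both inequalities now follow from (7). Also, $F=0$ at $(10\sum_t\rho_tv_t,0)\in X$.

(iii) Each term of (4) is $\frac92\rho_1$-Lipschitz in $\langle v_t,x\rangle$. Truncating the entries of $b_t$ at $1/2$ shows that $b_t$ is $2/\rho_t$-Lipschitz. Thus $\phi$, and hence $E$, is $\rho_1/2$-Lipschitz in $x$. □

**Lemma 3.4** *Let $x\in\mathbf B_R(0)$, $0<\tau\le1/2$ and $y_t+\tau\le10$. Put $x':=x+\tau\rho_tv_t$, and let $x''$ be its projection onto $\mathbf B_R(0)$. For every $s$:*

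*(i) If $y_t+\tau\le-1$, then $x''=x'$ and $F(x',s)\le F(x,s)-\tau\rho_1\rho_t$.*

*(ii) If $y_t\ge2$, then $F(x',s)\le F(x,s)-\tau\eta_t$.*

*(iii) If $-3/2\le y_t\le2$ and $y_j\ge9$ for all $j<t$, then $\Psi(x')\le\Psi(x)$, $b_t(x)>0$ and $b_t(x')\ge b_t(x)+\tau/50$.*

*(iv) In all cases, $\|x''-x\|\le\tau\rho_t$ and $F(x'',s)\le F(x',s)+\tau\eta_t/200$.*

*Proof* Increasing $y_t$ does not decrease $b_j$ for $j\ne t$. It decreases $b_t$ by at most $\tau/5$, and not at all if $y_t+\tau\le3$. The function $\Psi$ drops by $\tau\rho_1\rho_t$ in (i), and by at least $2\tau\eta_t$ in (ii). In (iii), $b_t=(y_t+2)^2/50$ along the segment.

Next, $\|x'\|^2=\|x\|^2+\tau\rho_t^2(2y_t+\tau)$. This gives $x''=x'$ in (i), and $\|x'-x''\|\le40\tau\eta_t/R$ in general. Now (iv) follows from Lemma 3.3(iii) and the nonexpansiveness of the projection. □

The next lemma shows that the search cost is paid separately for each link.

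**Lemma 3.5** *Let $N\ge1$, and let $s_1,\dots,s_T$ be independent random points of $S$ such that*
$$\mathbb P\big(a\in\partial_{\eta_t}\Gamma(s_t)\big)\le1/N\qquad\text{for all }t\text{ and all }a\in\partial\Gamma(S). \tag{8}$$
*Let $D\ge CT(\rho_1/\rho_T)^2\log(2NT)$. For every algorithm making at most $NT/64$ queries, there is a choice of the hidden data for which, with probability at least $3/4$, the output satisfies $|y_t|\le1$ for all $t>T/2$.*

*Proof* Draw $(v_1,\dots,v_T)$ uniformly among orthonormal frames, independently of the $s_t$. By averaging, it suffices to prove the probability bound for a deterministic algorithm on this random problem. Let $H^j$ be obtained by deleting the indices $t>j$ from the sums in (4) and (5), with each deleted term of (4) replaced by its plateau value $81\eta_t$. It is $1$-strongly convex and depends only on the pairs $(v_t,s_t)$ with $t\le j$.

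*Step 1: labels.* We attach to each query a point $\hat s\in S$ and a vector $a\in\partial\Lambda(\hat s)$, by a fixed rule that does not use the hidden data. For a value query $(x,s)$, take $\hat s=s$ and any such $a$. For a query $(u,\lambda)$ with $u=(u_x,u_s)$, let $\hat s$ minimize
$$\Lambda(s)+(1+\lambda/2)\|s\|^2-\langle u_s,s\rangle$$
on $S$, and let $a$ be a subgradient that verifies the optimality condition.

Write $a=a'+a''$ with $a'\in\partial\Gamma(\hat s)$ and $a''\in\partial(\omega\|\cdot\|)(\hat s)$. Say that the query *hits* $t$ if $a'\in\partial_{\eta_t}\Gamma(s_t)$. If $c_t(a)>0$, then
$$\eta_t>\Lambda(s_t)-\Lambda(\hat s)-\langle a,s_t-\hat s\rangle\ge\Gamma(s_t)-\Gamma(\hat s)-\langle a',s_t-\hat s\rangle,$$
so the query hits $t$.

*Step 2: a simulated run.* Start at level $j=0$ and evaluate each query with $H^j$. If $j<T$ and the query hits $j+1$, raise the level by one and evaluate the query again with $H^{j+1}$. Give the last answer to the algorithm.

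Until level $j$ is left, its queries are determined by the frame and $s_1,\dots,s_j$. By (8), the level is left within $N/16$ queries with probability at most $1/16$. Let $J:=\lfloor T/2\rfloor+1$. Reaching level $J$ within $NT/64$ queries requires this to happen at more than half of the first $J$ levels. By Markov's inequality, the final level is at most $T/2$ with probability at least $7/8$.

Call the run *good* if every point evaluated or computed with $H^j$ satisfies $|y_t|\le1/4$ for all $t>j$, and the output does so for the final level $j$. For a given $j$ and query number, the existence and position of such a point are determined by $v_1,\dots,v_j$ and $s_1,\dots,s_T$. Conditionally on these data, $v_t$ is uniform on the unit sphere of a subspace of dimension $D-j$. By concentration on the sphere [18] and a union bound, the run fails to be good with probability at most
$$2(NT+1)T^2\exp\big(-c(D-T)\rho_T^2/R^2\big)\le1/8.$$

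It remains to show that all answers in a good run are correct for $H$.

*Step 3: no hit.* Let $z=(x,s)$ be the point obtained with $H^j$, where $j<T$. Near $x$, the terms of (4) with $t>j$ equal their plateau values, and $b_t=0$ for $t>j+1$. Thus $H$ and $H^j$ differ there only through $b_{j+1}$.

If $b_{j+1}(x)=0$, then (6) shows that $H$ and $H^j$ have the same value and directional derivatives at $z$. By convexity, the answer is correct.

If $b_{j+1}(x)>0$, all other $b_t$ vanish near $x$. There $H^j=\Psi+\Lambda+\|z\|^2$ is separable, so $s=\hat s$. Since $c_{j+1}(a)=0$, for $\tilde x$ near $x$ and all $\tilde s$ we have
$$\Lambda(\hat s)+\langle a,\tilde s-\hat s\rangle\le E(\tilde x,\tilde s)\le\Lambda(\tilde s).$$
Hence $H(z)=H^j(z)$. For a subproblem query, the choice of $a$ makes $z$ a local minimizer even after $\Lambda$ is replaced by the affine function on the left. So $z$ is a local, hence global, minimizer of (2) for $H$.

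*Step 4: a hit.* Let $z$ and $z^+$ be the points obtained with $H^j$ and $H^{j+1}$, and put $\rho:=\rho_{j+1}$. We claim that $z^+\in\mathbf B_{3\rho/4}(z)$. For a value query, $z^+=z$.

For a subproblem query, let $\Phi^j$ and $\Phi^{j+1}$ be the two objectives in (2). On the ball we have $|y_{j+1}|\le1$, so $\Phi^j-\rho^2/8\le\Phi^{j+1}\le\Phi^j$. At feasible points of its boundary, strong convexity gives
$$\Phi^{j+1}\ge\Phi^j(z)+9\rho^2/32-\rho^2/8>\Phi^{j+1}(z).$$
The claim follows by convexity.

Thus $y_{j+1}\le1$ at $z^+$, and all later $b_t$ vanish nearby. Since the run is good, $H=H^{j+1}$ near $z^+$, and the answer is correct. □

## 4 Complexity for an Arbitrary Concave Part

The following method solves one subproblem per iteration.

> **Algorithm 1** DCA with sampled approximate subgradients
>
> Take measures $\mu_s$ satisfying (3) with $\eta=r^2$ and $N=2N(r,r^2)$. Put $q:=\lceil N\Delta/r^2\rceil$.
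>
> For $k=0,\dots,q-1$, with $z^k=(x^k,s^k)$:
> 1. Draw $a\sim\mu_{s^k}$ and solve (2) with $\lambda=0$ and $u=2z^k+(0,a)$.
> 2. Let $z^{k+1}$ be whichever of $\hat z$ and $z^k$ has the smaller objective value.
>
> Return one of $z^0,\dots,z^{q-1}$, chosen uniformly.

The pairs $(s,\mu_s)$ satisfying (3) form a closed set, and the supports can be taken locally bounded, so a Borel choice of $\mu_s$ exists.

**Theorem 4.1** *For every convex $\Gamma$ and all $r>0$ with $Cr^2\le\Delta$,*
$$c\,N(r/4,Cr^2)\,\frac{\Delta}{r^2}\ \le\ Q(r)\ \le\ 4\,N(r,r^2)\,\frac{\Delta}{r^2}.$$

*Proof* For the upper bound, assume $N(r,r^2)<\infty$ and run Algorithm 1. If $z^k$ is not $r$-stationary, choose $z'=(x',s')\in X\cap\mathbf B_r(z^k)$ with $F(z')<F(z^k)-4r^2$. With conditional probability at least $1/N$ we have $a\in\partial_{r^2}\Gamma(s')$. Then $u\in\partial_{2r^2}G(z')$, and
$$F(\hat z)\le H(\hat z)-\langle u,\hat z\rangle+G^*(u)\le H(z')-\langle u,z'\rangle+G^*(u)\le F(z')+2r^2. \tag{9}$$
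The objective therefore drops by more than $2r^2$. Summing the expected decreases gives
$$\sum_{k<q}\mathbb P(z^k\text{ is not }r\text{-stationary})\le N\Delta/(2r^2)\le q/2.$$
So the method succeeds with probability at least $1/2$. It uses $q+1$ queries, including one for $H(z^0)$.

For the lower bound, take
$$\omega=0,\qquad\rho_t=4000r,\qquad\eta_t=\eta:=4\cdot10^6r^2,\qquad T=\lfloor\Delta/(81\eta)\rfloor.$$
Let $N=1$ or $1<N<N(r/4,\eta)$. Lemma 3.2 provides a ball $S$ of radius $r/4$ and a law satisfying (8). Assumption 1 holds by Lemma 3.3.

We show that no $(x,s)\in X$ with $y_T<9$ is $r$-stationary. Let $t$ be the first index with $y_t<9$. Apply Lemma 3.4 with $\tau=1/8000$, so that $\tau\rho_t=r/2$ and $\tau\eta=500r^2$. In cases (i) and (ii), the point $(x'',s)$ lowers $F$ by more than $4r^2$.

Otherwise (iii) applies. For $\gamma\ge0$ and $0\le b\le1$ we have $\gamma+b(\eta-\gamma)_+\ge b\eta$. Taking $\gamma=\Gamma(s_t)+\Gamma^*(a)-\langle a,s_t\rangle$ in (5) gives $E(x',s_t)\le\Gamma(s_t)-\eta b_t(x')$. Together with (7) and Lemma 3.4(iv), this yields
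$$F(x'',s_t)\le F(x,s)-\frac{\tau\eta}{50}+\frac{\tau\eta}{200}<F(x,s)-4r^2.$$
The point $(x'',s_t)$ lies within distance $r$ of $(x,s)$, which proves the claim.

Lemma 3.5 now gives $Q(r)\ge NT/64$. Let $N$ increase to $N(r/4,\eta)$. □

## 5 Optimality of the Linear Convergence of ε-DCA

### 5.1 Upper Bounds

Let $\Gamma$ be $m$-structured, and let $T_i(z)$ solve (2) with $u=\nabla g_i(z)$ and $\lambda=0$. Among the indices with $g_i(z)\ge G(z)-\varepsilon$, the $\varepsilon$-DCA selects one that minimizes $F(T_i(z))+\frac12\|T_i(z)-z\|^2$, and moves to $T_i(z)$.

**Proposition 5.1** *With $\varepsilon=\infty$, this method finds an $r$-stationary point within $\Delta/(2r^2)+1$ iterations. Under Assumption 2,*
$$F(z^{k+1})-F^*\le\Big(1-\frac1{35\kappa}\Big)\big(F(z^k)-F^*\big).$$

*Proof* As in [3, Lemma 3.3], strong convexity and smoothness of $g_i$ give, for all $z'\in X$,
$$F_i(T_i(z))+\tfrac12\|T_i(z)-z\|^2\le H(z')-g_i(z)-\langle\nabla g_i(z),z'-z\rangle\le F_i(z')+2\|z'-z\|^2. \tag{10}$$
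Choose $i$ active at $z'$. It follows that an iteration lowers $F$ by more than $2r^2$ unless it starts from an $r$-stationary point. This proves the first claim. For the second, take $r^2=(F(z^k)-F^*)/(69\kappa)$ and use Lemma 3.1. □

The same estimates hold for finite $\varepsilon$ whenever every piece active on $\mathbf B_r(z^k)$ is $\varepsilon$-active at $z^k$. On a bounded set this is true for all small $r$.

### 5.2 Lower Bounds

We now place a kink of $\Gamma$ at the origin. Let $A:=\partial\Gamma(0)$, with support function $h_A$. Suppose that, for some $\omega>0$ and unit vectors $n_1,\dots,n_m$, the caps
$$\{a\in A:\langle a,n_i\rangle\ge h_A(n_i)-4\omega\},\qquad i=1,\dots,m, \tag{11}$$
are pairwise disjoint. By upper semicontinuity, there is a ball $S=\mathbf B_\varrho(0)$ with
$$\partial\Gamma(S)\subseteq A+\mathbf B_{\omega/2}(0). \tag{12}$$
Put $\eta_0:=\min\{\omega^2/4,\,3\omega\varrho\}$. For sublinear $\Gamma$ any radius works, so we can take $\eta_0=\omega^2/4$.

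In the construction of Section 3.1, assume $\eta_1\le\eta_0$ and set
$$s_t:=\frac{\eta_t}{3\omega}\,n_{i_t},$$
where the $i_t$ are independent and uniform in $\{1,\dots,m\}$. Then $s_t\in S$, $\rho_1\le\omega$ and $\|s_t\|\le\rho_t$.

Condition (8) holds with $N=m$. Indeed, let $a\in\partial\Gamma(S)\cap\partial_{\eta_t}\Gamma(s_t)$. The approximate subgradient inequality at $0$ gives
$$\langle a,s_t\rangle\ge\Gamma(s_t)-\eta_t\ge h_A(s_t)-\eta_t.$$
By (12), the projection of $a$ onto $A$ lies in cap $i_t$. For a given $a$, at most one index has this property.

The next lemma excludes all unintended stationary points.

**Lemma 5.1** *At every $z\in X$, at least one of the following holds.*

*(a) $|\nabla F|(z)\ge\rho_1/2$.*

*(b) All $y_t\ge10$, and $F(z)=0$.*

*(c) Some $y_t<10$, and the first such $t$ satisfies $|\nabla F|(z)\ge\rho_t/1600$ and $F(z)\le81\sum_{j\ge t}\eta_j$.*

*Proof* Assume that (a) fails. By Lemma 3.4(i), all $y_t\ge-1$. Let $j$ be the index with $b_j(x)>0$, or any index if there is none. Put $W:=E-\Gamma$.

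Insert $-b\,w_+=\min_{0\le\theta\le b}(-\theta w)$ into (5). The resulting expression is affine in $\theta$, and concave and upper semicontinuous in $a$. Sion's minimax theorem gives
$$E(x,s)=\min_{0\le\theta\le b_j(x)}\Big\{(1-\theta)\Lambda\Big(\frac{s-\theta s_j}{1-\theta}\Big)+\theta\big(\Lambda(s_j)-\eta_j\big)\Big\}. \tag{13}$$
Let $\theta$ attain the minimum, and put $e:=s-\theta s_j$.

Suppose that $e\ne0$, and let $0<\tau<1$. Then $s-\tau e\in S$. Use the same $\theta$ in (13), together with convexity, $\Lambda(0)=0$ and $\Lambda\ge h_A+\omega\|\cdot\|$. This gives
$$E(x,s-\tau e)\le E(x,s)-\tau\big(h_A(e)+\omega\|e\|\big).$$
By (12), $\Gamma(s)-\Gamma(s-\tau e)\le\tau(h_A(e)+\frac\omega2\|e\|)$. So the slope is at least $\omega/2\ge\rho_1/2$, a contradiction.

Hence $s=\theta s_j$ and $E(x,s)=\theta(\Lambda(s_j)-\eta_j)$. By (12),
$$\Lambda(s_j)-\eta_j\le h_A(s_j)+\tfrac32\omega\|s_j\|-\eta_j=h_A(s_j)-\eta_j/2.$$
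The convex function $\vartheta\mapsto\Gamma(\vartheta s_j)$ has right derivative at least $h_A(s_j)$ on $[0,\infty)$. Therefore $W(x,s)\le0$, and (13) gives
$$W(x',\theta's_j)\le W(x,s)-(\theta'-\theta)\eta_j/2\qquad\text{whenever }\theta<\theta'\le b_j(x'). \tag{14}$$
If $\theta<b_j(x)$, taking $x'=x$ gives slope at least $3\omega/2$, which is again impossible. So $\theta=b_j(x)$.

We now have $F(z)\le\Psi(x)$. This proves (b) if all $y_t\ge10$, and the bound on $F(z)$ in (c) otherwise.

For the slope in (c), apply Lemma 3.4 with small $\tau$. If $y_t\ge2$, move to $(x'',s)$. If $y_t<2$, part (iii) shows that $j=t$, and we move to $(x'',\theta's_t)$ with $\theta'=\theta+\tau/50$. In both cases, Lemma 3.4 and (14) show that $F$ drops by at least $\tau\eta_t/200$ over a distance of at most $2\tau\rho_t$. Let $\tau\to0$. □

**Theorem 5.1** *Let $\Gamma$ be convex and satisfy (11) and (12). Put $\Delta_0:=\min\{\Delta,\eta_0\}$.*

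*(i) If $Cr^2\le\Delta_0$, then $Q^\flat(r)\ge c\,m\Delta/r^2$.*

*(ii) If $\kappa\ge C$ and $C\delta\le\Delta_0$, then $Q_\kappa(\delta)\ge c\,m\kappa\log(\Delta_0/\delta)$.*

*Both bounds hold on problems in which every d-stationary point is a global minimizer.*

*Proof* (i) Take $\rho_t=4000r$ and $T=\lfloor\Delta/(81\eta_1)\rfloor$. By Lemma 5.1, every point of slope at most $r$ has $y_T\ge10$. A point with $|y_T|\le1$ is therefore not nearly $r$-stationary. Apply Lemma 3.5 with $N=m$.

(ii) Assume $M:=\kappa/(2\cdot10^8)\ge1$ and $\delta\le\Delta_0/162^2$. Take
$$\eta_t:=\frac{\Delta_0}{162M}\,e^{-(t-1)/M},\qquad T:=\Big\lfloor M\log\frac{\Delta_0}{162\delta}\Big\rfloor.$$
Then
$$\sum_{j\ge t}\eta_j\le2M\eta_t,\qquad T\ge\frac M4\log\frac{\Delta_0}\delta\ge M,\qquad\eta_T\ge\frac\delta M.$$
In particular, $F(0)\le162M\eta_1=\Delta_0\le\Delta$.

Let $F(z)\le F(0)$. In case (a) of Lemma 5.1,
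$$F(z)\le162M\eta_1\le162M\,|\nabla F|(z)^2.$$
In case (c),
$$F(z)\le162M\eta_t\le162\cdot800^2M\,|\nabla F|(z)^2.$$
Thus Assumption 2 holds.

By Lemmas 3.5 and 3.3(ii), any algorithm using at most $mT/64$ queries returns, on some such problem and with probability at least $3/4$, a point with
$$F\ge80\,(T/2)\,\eta_T\ge40\delta.$$
This proves (ii). The last assertion follows from Lemma 5.1. □

**Corollary 5.1** *Let $Cr^2\le\Delta$, $C\delta\le\Delta$ and $\kappa\ge C$. In the worst case over $m$-structured $\Gamma$,*
$$Q(r),\ Q^\flat(r)=\Theta\Big(\frac{m\Delta}{r^2}\Big),\qquad Q_\kappa(\delta)=\Theta\Big(m\kappa\log\frac\Delta\delta\Big).$$
*All three orders are attained by $\varepsilon$-DCA with $\varepsilon=\infty$.*

*Proof* The upper bounds follow from Proposition 5.1 and Lemma 3.1. For the lower bounds, take $\omega=2\sqrt\Delta$, let $\Gamma$ be $10\omega$ times the largest coordinate on $\mathbb R^m$, and let $n_i$ be the coordinate vectors. The caps (11) are disjoint and $\eta_0=\Delta$. Apply Theorem 5.1 and $Q(r)\ge Q^\flat(8r)$. □

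By contrast, the descent inequality [3, Lemma 4.2] shows that $O(\Delta/r^2)$ subproblems yield a point $z$ with $\|T_i(z)-z\|\le r$ for *some* active $i$. So the factor $m$ is the cost of passing from weak to standard d-stationarity.

Let $\nu(\Gamma)$ be the supremum over $s$ of the number of exposed points of $\partial\Gamma(s)$.

**Corollary 5.2** *For every convex $\Gamma$ and every $\kappa\ge C$,*
$$\liminf_{\delta\downarrow0}\frac{Q_\kappa(\delta)}{\log(1/\delta)}\ge c\,\kappa\,\nu(\Gamma).$$
*Hence $Q_\kappa(\delta)=O(\log(1/\delta))$ is possible only if all subdifferentials of $\Gamma$ are polytopes with a bounded number of vertices.*

*Proof* Take $m$ exposed points of one subdifferential, with exposing unit vectors $n_i$. As $\omega\downarrow0$, the caps (11) shrink to these points and become disjoint. Apply Theorem 5.1(ii) for each finite $m\le\nu(\Gamma)$. A compact convex set with finitely many exposed points is a polytope, by Straszewicz's theorem [17, Theorem 18.6]. □

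## 6 Discussions on the Bounds and the Assumptions

### 6.1 Concave Parts from Statistical Learning

In each example $\Gamma$ comes from a learning model, while $H$ and the number $D$ of additional variables remain arbitrary.

**Example 6.1 (Polyhedral penalties)** Let $\Gamma$ be polyhedral. For small $r$, any full-dimensional linearity cells that meet a common ball of radius $r$ have a common point. Indeed, for a family of cells with empty intersection, the least possible maximum of the $\ell_\infty$-distances to them is the value of a linear program. This value is attained, hence positive, and there are finitely many families.

The gradients on cells with a common point are vertices of the subdifferential there. Thus at most $\nu(\Gamma)$ of them pierce every $\partial\Gamma(s')$ in the ball. Theorems 4.1 and 5.1 give, for small $r$,
$$Q(r),\ Q^\flat(r)=\Theta\big(\nu(\Gamma)\Delta/r^2\big).$$

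Under Assumption 2, work in stages $j=1,2,\dots$ with $r_j^2=2^{-j}\Delta/(68\kappa)$. In each iteration try the gradients of all cells meeting the current ball, and keep the best point. End the stage when the decrease is at most $2r_j^2$. By (9) and Lemma 3.1, stage $j$ ends with gap at most $2^{-j}\Delta$, so each stage has $O(\kappa)$ iterations. Hence $Q_\kappa(\delta)=\Theta(\nu(\Gamma)\kappa\log(1/\delta))$ for $\kappa\ge C$ and small $\delta$.

For the capped-$\ell_1$ penalty of [3, Example 6.1], $\nu(\Gamma)=2^d$. For the sum of the $K$ largest absolute values, $\nu(\Gamma)=2^K\binom dK$.

**Example 6.2 (The $\ell_1-\ell_2$ penalty)** Let $\Gamma(s)=\|s\|$ with $d\ge2$ fixed, and let $r$ be small. Here constants may depend on $d$. A unit vector $a$ lies in $\partial_{r^2}\Gamma(s')$, for $s'\ne0$, if and only if
$$\|s'\|\cdot\big\|a-s'/\|s'\|\big\|^2\le2r^2.$$
If $\|s\|\le2r$, a $c\sqrt r$-net of the unit sphere therefore serves the ball $\mathbf B_r(s)$. If $\|s\|>2r$, it suffices to cover the directions within $2r/\|s\|$ of $s/\|s\|$ with mesh $r/\sqrt{\|s\|}$. Both nets have $O(r^{-(d-1)/2})$ points.

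Conversely, the unit ball has $\Omega(\omega^{-(d-1)/2})$ disjoint caps (11). Taking $\omega=Cr$ and $\omega=C\sqrt\delta$ in Theorem 5.1 gives, for $\kappa\ge C$ and small $r$ and $\delta$,
$$Q(r),\ Q^\flat(r)=\Theta\big(\Delta\,r^{-(d+3)/2}\big),\qquad Q_\kappa(\delta)=\Omega\big(\kappa\,\delta^{-(d-1)/4}\big).$$

**Example 6.3 (Sample averages)** Let
$$\Gamma(s)=\frac1p\sum_{j=1}^p\max_{1\le i\le K}\big(\langle a_{ji},s\rangle+\beta_{ji}\big),\qquad\|a_{ji}\|\le1,\quad K\ge2.$$
There may be $K^p$ affine pieces, but their gradients form a set of Gaussian width at most $\sqrt{2\log K}$. By Sudakov's inequality [18], a set of width $w$ splits into at most $\exp(Cw^2/r^2)$ subsets of diameter at most $r$. From each subset keep the piece that is largest at the center of a given ball of radius $r$. On that ball, no other piece of the subset exceeds it by more than $r^2$. Hence
$$Q(r)\le4K^{C/r^2}\Delta/r^2,$$
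independently of the sample size $p$ and the dimension $d$.

The order of the exponent is sharp for small $r$. Take $\Gamma(s)=\frac1p\sum_j\max_is_{ji}$ on $\mathbb R^{pK}$, with $p=\lfloor c/r^2\rfloor$. Choose independent uniform indices $i_1,\dots,i_p$. Let $s'$ have entries $r/(4\sqrt p)$ at the positions $(j,i_j)$ and zeros elsewhere.

If $c$ is small, every $Cr^2$-subgradient at $s'$ has the form $\alpha/p$, where each row of $\alpha$ is a probability vector and $\sum_j\alpha_{ji_j}\ge3p/4$. For fixed $\alpha$,
$$\mathbb E\,K^{\alpha_{ji_j}}\le2-1/K\le K^{5/8},$$
so this event has probability at most $K^{-p/8}$. Averaging (3) over $s'$ gives $N(r/4,Cr^2)\ge K^{p/8}$, and Theorem 4.1 applies.

### 6.2 When Every Piece Can Be Minimized Globally

In our hard problems the individual pieces have many stationary values. Some such feature is needed for a product lower bound, as the warm start of Aldous [19] shows.

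**Proposition 6.1** *Let $\Gamma$ be $m$-structured. Suppose that each $F_i$ can be minimized globally to accuracy $2r^2$ with $P\ge1$ queries. Then an $r$-stationary point can be found with $O(m\sqrt P+P\sqrt m)$ queries in expectation.*

*Proof* Minimize $q:=\lceil\sqrt{m(m+P)/P}\rceil$ independent uniformly drawn pieces, and let $z$ be the best point found. Compute all $T_i(z)$. If $F_i(T_i(z))\ge F(z)-2r^2$ for every $i$, then $z$ is $r$-stationary by (10).

Otherwise we have found a piece whose infimum is strictly below that of every piece minimized so far. Minimize it, update $z$, and repeat. The number of repetitions is at most the number of pieces with a smaller infimum than all sampled ones, whose expectation is at most $m/q$. The expected cost is at most $qP+(m/q)(m+P)+m$. □

## 7 Conclusions

For structured DC programs, the worst-case cost of d-stationarity is the number of pieces times the cost for one piece. This holds in both the sublinear and the linear regime, and $\varepsilon$-DCA attains it. For a general concave part, the piercing number of the approximate subdifferentials takes the place of the number of pieces. A single nonpolyhedral subdifferential rules out a uniform linear rate.

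The lower bounds use a dimension that grows with the requested accuracy. They do not restrict the asymptotic rate on one fixed problem, or methods that exploit an explicit formula for $H$. The exact orders of $Q^\flat$ and $Q_\kappa$ for every convex $\Gamma$, and the sharpness of Proposition 6.1, remain open.
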